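\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,latexsym,bm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\em Proof. }}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Qro}{{\mathbb Q}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bta}{\bm{\eta}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ep}{\varepsilon}
\newcommand{\iy}{\infty}

\begin{document}
\title{Noise sensitivity of biased deep neural networks\\ from onset to collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jonasson \cite{J} proved that a fully connected sign network of width $n$ with Gaussian weights and biases is quenched noise sensitive when its depth satisfies $\log\log n \ll T_n \le e^{\rho\sqrt n}$ and the law of the input and its perturbation obeys a positive-correlation condition.
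We remove the upper bound on the depth, lower the other bound to the optimal $T_n-\log_2\log n\to\iy$, and replace positive correlation by a condition that is necessary and sufficient.
The annealed covariance and the limiting law of the output are found throughout this range.
They change at a depth $\tau_n$ that is exponential in $n$.
On that scale, the number of distinct images of the $2^n$ inputs decreases like the number of blocks in Kingman's coalescent, and the output mean has the law of a Wright--Fisher diffusion at time $T_n/\tau_n$.
\end{abstract}

\section{Introduction}

We take up the main theorem of Jonasson \cite{J} and determine for which depths, and for which kinds of noise, its conclusions are true.
The underlying question, raised by Jonasson, Steif and Zetterqvist \cite{JSZ}, is whether the label that a randomly initialized deep neural network (DNN) gives to an input says anything about the label it gives to a slightly perturbed input.

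The model is that of \cite{J}. Write $\Omega=\{-1,1\}^n$, fix $\bar c<\iy$, and assume throughout that $1/n\le c_n\le\bar c$.
Let $\Theta_1,\Theta_2,\ldots$ be $n\times n$ matrices of standard Gaussians, and let $\bb_t\sim N(0,c_nnI_n)$, $\btheta\sim N(0,I_n)$ and $b\sim N(0,c_nn)$, with all entries independent.
For $\xx\in\Omega$, put $F_0(\xx)=\xx$ and
\[F_t(\xx)=\sign\left(\Theta_tF_{t-1}(\xx)+\bb_t\right),\qquad
f(\xx)=\sign\left(\btheta^\top F_{T_n}(\xx)+b\right).\]
Thus $F_t:\Omega\to\Omega$ is the map computed by the first $t$ layers, and $f$ is the classifier of depth $T_n$.
We use $\Pro$ and $\E$ for the randomness of the network.

An input $\bomega$ and its perturbation $\bta$ are drawn, independently of the network, from a law $\Qro=\Qro^{(n)}$ on $\Omega\times\Omega$ with marginals $\mu$ and $\nu$.
We call the network {\em quenched noise sensitive} with respect to $\Qro$ if
\[\Cov_{\Qro}(f(\bomega),f(\bta))\to0\quad\mbox{in $\Pro$-probability.}\]
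The {\em positive-correlation condition} asks that $\Cov_\Qro(h(\bomega),h(\bta))\ge0$ for every $h:\Omega\to\{-1,1\}$.
When it holds, our definition agrees with the one-sided definition in \cite{JSZ,J}.

For networks without biases and bits flipped independently with probability $p_n\gg1/n$, quenched noise sensitivity was proved in \cite{JSZ} for all $T_n\gg\log(1/p_n)$.
Earlier, and also without biases, Das, Gollapudi, Kumar and Panigrahy \cite{DGKP} had shown that non-collinear inputs are driven apart in $O(\log\log n)$ layers, and that a few outputs are nearly independent at logarithmic depth.
Mozeika, Li and Saad \cite{MLS} describe the law of $f$ when the width is sent to infinity before the depth.

For the present model, the strongest result that we know of is Theorem 1.2 of \cite{J}.
It assumes positive correlation, $\Qro(\bomega=\bta)\to0$, and
\[T_n/\log\log n\to\iy,\qquad T_n\le e^{\rho\sqrt n}\]
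for a small $\rho>0$, and concludes that the network is quenched noise sensitive.
For $c_n=c>0$ it also shows that the annealed covariance tends to $1-2v_c$, with $v_c$ as below, and that the variance of $\E_\mu[f(\bomega)]$ has the same limit if $\sum_\xx\mu(\xx)^2\to0$.
Positive correlation excludes some very natural perturbations.
For instance, if exactly one bit of a uniform input is flipped, then the parity function has covariance $-1$.

Our statements use the following lemma, whose first part is from \cite{J}. A superscript on $g_c$ denotes iteration, and $\log$ is the natural logarithm.

\begin{lemma}\label{lem:g}
For $0\le c\le\bar c$ and $0\le x\le1$, let $g_c(x)=\frac2\pi\arcsin\sqrt{x/(1+c)}$.
\begin{itemize}
\item[(a)] The equation $g_c(x)=x$ has exactly one solution $v_c\in(0,1)$. It is continuous in $c$ and at most $1/2$.
\item[(b)] For every real $u$, the limit
\[\psi_c(u)=\lim_{m\to\iy}g_c^m\left(\exp(-2^{m-u})\right)\]
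exists, and $0<\psi_c(u)<v_c$.
\end{itemize}
\end{lemma}

Two inputs that have the same image in some layer have the same image in all later layers, and we then say that they have {\em merged}.
Depth will be measured in units of
\[\tau_n=\E\left[\min\{t:F_t(\xx)=F_t(-\xx)\}\right],\]
which does not depend on $\xx$ and will be seen to grow exponentially.
Given $c\in[0,\bar c]$, put $r_c=\cos(\pi v_c)\in[0,1)$, and let $(M_s)_{s\ge0}$ be the Wright--Fisher diffusion on $[-1,1]$ given by
\[dM_s=\sqrt{1-M_s^2}\,dW_s,\qquad M_0=\operatorname{erf}\left(Z\sqrt{\frac{r_c}{2(1-r_c)}}\right).\]
Here $Z$ is standard Gaussian and $W$ is an independent Brownian motion. We write $M_\iy\in\{-1,1\}$ for the almost sure limit of $M_s$.

\begin{theorem}\label{thm:main}
Suppose that $T_n-\log_2\log n\to\iy$ and $\Qro(\bomega=\bta)\to0$, and put
\[s_n=\frac{T_n}{\tau_n},\qquad \alpha_n=\max_{\xx,\yy\in\Omega}|\Qro(\xx,\yy)-\mu(\xx)\nu(\yy)|.\]
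\begin{itemize}
\item[(i)] {\bf Criterion for quenched noise sensitivity:} The network is quenched noise sensitive with respect to $\Qro$ if and only if
\[\alpha_ne^{-s_n}\to0.\]
Moreover, $\alpha_n\to0$ if the positive-correlation condition holds, and also if $\max_\xx\mu(\xx)\to0$ or $\max_\xx\nu(\xx)\to0$.

\item[(ii)] {\bf Annealed covariance:}
\[\Cov_{\Pro\times\Qro}(f(\bomega),f(\bta))=1-2v_{c_n}e^{-s_n}+o(1).\]
If $\alpha_ne^{-s_n}\to0$, the same formula holds for $\Cov_\Pro(\E_\mu[f(\bomega)],\E_\nu[f(\bta)])$.

\item[(iii)] {\bf Law of the output:} Let $c_n\to c$ and $s_n\to s\in[0,\iy]$.
For fixed $k$ and any distinct $\xx_1,\ldots,\xx_k\in\Omega$, the vector $(f(\xx_1),\ldots,f(\xx_k))$ converges in distribution to $k$ signs that are conditionally i.i.d.\ with mean $M_s$, given $M_s$.
Furthermore,
\[\Pro(f\mbox{ is constant on }\Omega)\to\Pro(|M_s|=1).\]
If $\sum_\xx\mu(\xx)^2\to0$, then $\E_\mu[f(\bomega)]$ converges in distribution to $M_s$, and its variance tends to $1-2v_ce^{-s}$.
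\end{itemize}
\end{theorem}

The depths treated in \cite{J} all have $s_n\to0$, so the theorem of that paper is a special case.
By (i), if the input is uniform, then every way of perturbing it that does not look at the network leads to noise sensitivity, provided that the input is changed with high probability.
Some condition on $\Qro$ is needed, however: if $\Qro$ is uniform on two pairs made up of four different points, then $\alpha_n=1/4$.

Behind the factor $e^{-s_n}$ and the diffusion lies the next result.
Let $E_2,E_3,\ldots$ be independent exponential variables of mean 1, and define
\[\sigma_j=\min\{t:|F_t(\Omega)|\le j\},\qquad \xi_j=\sum_{i>j}E_i\Big/\binom i2 .\]
The variable $\xi_j$ is the time at which Kingman's coalescent \cite{K}, started from infinitely many blocks, is down to $j$ blocks.
Also let $H(y|p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}$, with the usual conventions at $0$ and $1$.

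\begin{theorem}\label{thm:collapse}
The following hold as $n\to\iy$.
\begin{itemize}
\item[(i)] {\bf Collapse of the whole cube:} The finite-dimensional distributions of $(\sigma_j/\tau_n)_{j\ge1}$ converge to those of $(\xi_j)_{j\ge1}$, and $\E[\sigma_j]/\tau_n\to2/j$ for each $j$.
\item[(ii)] {\bf The collapse scale:} The sequence $n^{-1}\log\tau_n$ stays bounded away from $0$ and $\iy$. If $c_n=c>0$, it converges to
\[\gamma(c)=\inf\left\{\sum_{i=1}^lH(x_i|g_c(x_{i-1})):\ l\ge1,\ x_i\in[0,1],\ x_0=v_c,\ x_l=0\right\}.\]
\end{itemize}
\end{theorem}

In particular, for $c_n=c>0$, the limit $1-2v_c$ found in \cite{J} persists exactly as long as $T_n=o(\tau_n)$, where $\tau_n=e^{(\gamma(c)+o(1))n}$.
At the shallow end, noise sensitivity sets in over a bounded number of layers.

\begin{theorem}\label{thm:onset}
Let $\bomega$ be uniform, and let $\bta$ arise by flipping its bits independently with probability $p_n$, where $p_n\to0$ and $np_n\to\iy$.
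For arbitrary depths $T_n$, put $u_n=T_n-\log_2\log(1/p_n)$.
\begin{itemize}
\item[(i)] {\bf Threshold:} The network is quenched noise sensitive if and only if $u_n\to\iy$.
\item[(ii)] {\bf Profile:} If $c_n\to c$ and $u_n\to u\in\mathbb R$, then
\[\E\left[\Cov_\Qro(f(\bomega),f(\bta))\right]\to2\left(v_c-\psi_c(u+1)\right)>0.\]
\end{itemize}
\end{theorem}

Taking $p_n=(\log n)/n$ shows that the hypothesis on $T_n$ in Theorem \ref{thm:main} cannot be weakened, even under positive correlation.

As in \cite{DGKP,JSZ,J}, our starting point is the Markov chain formed by the distance between two inputs. Lemma \ref{lem:relax} below is a sharpened form of an argument from \cite{DGKP,J}.
Chains of this type also appear in physics as an approximation for recurrent networks, where their absorption probabilities have been computed by saddle-point methods \cite{BP,TH}. Theorem \ref{thm:collapse}(ii) is a result of that kind, and its proof follows the usual Freidlin--Wentzell pattern.
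The limit in Theorem \ref{thm:collapse}(i) is familiar from compositions of uniformly random maps \cite{GHS} and from coalescing random walks \cite{C,O}.
From the latter we borrow the plan of studying the first merger among $k$ points and treating the initial phase separately.
In those models points move independently until they meet, whereas here they all pass through the same weights.
This dependence is handled by Lemma \ref{lem:two}, which shows that in any configuration, two mergers in one layer are far less likely than one.

\section{Proofs}

{\em Proof of Lemma \ref{lem:g}:}
Put $a=2/(\pi\sqrt{1+\bar c})$. We have $y\le\arcsin y\le\pi y/2$ on $[0,1]$, and $1-g_c(x)=\frac2\pi\arcsin\sqrt{(1-x+c)/(1+c)}$. Therefore
\begin{equation}\label{eq:sqrt}
a\sqrt x\le g_c(x)\le\sqrt x,\qquad 1-g_c(x)\ge a\sqrt{1-x+c}.
\end{equation}
For $0<x\le3/4$, the angle $\vartheta=\pi g_c(x)/2$ is at most $\pi/3$, and differentiation gives
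\begin{equation}\label{eq:elast}
\frac{xg_c'(x)}{g_c(x)}=\frac{\tan\vartheta}{2\vartheta}\le\frac{3\sqrt3}{2\pi}<\frac56 .
\end{equation}
Since $g_c$ is increasing and maps $(0,3/4]$ into $(0,2/3]$, this yields
\begin{equation}\label{eq:contr}
|\log g_c^m(x)-\log g_c^m(y)|\le(5/6)^m|\log x-\log y|,\qquad x,y\in(0,3/4].
\end{equation}
As $g_c$ maps $[a^2,1/2]$ into itself, it has a fixed point $v_c$ there, which attracts all of $(0,3/4]$ by (\ref{eq:contr}). In particular $v_0=1/2$.
For $3/4<x<1$ we have $g_c^m(x)\le g_0^m(x)=1-g_0^m(1-x)\to1/2$, so these orbits enter $[v_c,3/4]$. Consequently
\begin{equation}\label{eq:attract}
g_c^m(x)\to v_c\quad\mbox{uniformly in $c\in[0,\bar c]$ and in $x$ on compact subsets of $(0,1)$.}
\end{equation}
This gives both uniqueness and continuity in (a).

For (b), let $y_m=\exp(-2^{m-u})$, so that $\sqrt{y_{m+1}}=y_m$.
By (\ref{eq:sqrt}), the sequence $g_c^m(y_m)$ is nonincreasing and bounded below by $a^2y_0$.
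It is strictly less than $v_c$ as soon as $y_m<v_c$, because $g_c$ is strictly increasing.
\hfill$\Box$

\medskip

From now on $g=g_{c_n}$ and $v=v_{c_n}$. Estimates are asserted for all sufficiently large $n$, uniformly in the points and sets involved.
By (\ref{eq:elast}) we have $g_c'(v_c)<5/6$. Hence, by uniform continuity, there is $\delta_0\in(0,a^2/2)$, depending only on $\bar c$, such that
\begin{equation}\label{eq:slope}
0\le g'\le 9/10\ \mbox{ on }J_{\delta_0},\qquad\mbox{where }J_\delta=[v-\delta,v+\delta].
\end{equation}

Let $d(\xx,\yy)$ be the fraction of coordinates in which $\xx$ and $\yy$ differ.
A single neuron computes the sign of $U(\xx)=(\btheta^\top\xx+b)/\sqrt{n(1+c_n)}$. These variables are jointly Gaussian and standard, with
\begin{equation}\label{eq:corr}
\E[U(\xx)U(\yy)]=1-\frac{2d(\xx,\yy)}{1+c_n}=\cos\left(\pi g(d(\xx,\yy))\right).
\end{equation}
Two such variables with correlation $r$ have different signs with probability $\pi^{-1}\arccos r$, so the neuron separates $\xx$ from $\yy$ with probability $g(d(\xx,\yy))$.
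As observed in \cite{J}, it follows that $D_t=d(F_t(\xx),F_t(\yy))$ is a Markov chain on $\{0,1/n,\ldots,1\}$: given the first $t$ layers,
\[nD_{t+1}\sim\Bin(n,g(D_t)).\]
Write $\Pro_x$ and $\E_x$ when $D_0=x$. Let $\zeta$ be the hitting time of the absorbing state $0$, and put $\tau_n(x)=\E_x[\zeta]$.
This is finite since $g(1)<1$, and $\tau_n=\tau_n(1)$.

\begin{lemma}\label{lem:relax}
For $0<\delta\le\delta_0$ there are $\kappa>0$ and an integer $m_\delta$, depending only on $\delta$ and $\bar c$, with the following property.
If $1/n\le z\le1/3$ and $\min\{x,1-x+c_n\}\ge z$, then with $\Pro_x$-probability at least $1-e^{-\kappa\sqrt n}$ all of the following hold:
\begin{itemize}
\item[(a)] $\min\{D_t,1-D_t\}\ge\frac{a^2}4z^{2^{-t}}$ for $1\le t\le n$;
\item[(b)] $|D_t-g(D_{t-1})|\le n^{-1/4}$ for $1\le t\le n$;
\item[(c)] $D_t\in J_\delta$ for $\log_2\log(1/z)+m_\delta\le t\le n$.
\end{itemize}
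\end{lemma}

\begin{proof}
Let $Z_t=\min\{D_t,1-D_t+c_n\}$, and suppose that $Z_{t-1}\ge1/n$.
By (\ref{eq:sqrt}), both $g(D_{t-1})$ and $1-g(D_{t-1})$ are at least $a\sqrt{Z_{t-1}}\ge a/\sqrt n$.
The Chernoff bound $\Pro(\Bin(n,p)\le np/2)\le e^{-np/8}$ shows that, outside an event of conditional probability at most $2e^{-a\sqrt n/8}$,
\[Z_t\ge\min\{D_t,1-D_t\}\ge\frac a2\sqrt{Z_{t-1}}\ge\frac1n .\]
Induction and a union bound give (a).
By Hoeffding's inequality, (b) fails with probability at most $2ne^{-2\sqrt n}$.

We deduce (c) from (a) and (b). The functions $g_c$ are uniformly equicontinuous, so (b) implies that for each fixed $m$,
\begin{equation}\label{eq:follow}
\max_{m\le t\le n}|D_t-g^m(D_{t-m})|=o(1).
\end{equation}
Put $\beta=a^2/(4e)$, and use (\ref{eq:attract}) to choose $m=m_\delta$ with $|g^m-v|\le\delta/2$ on $[\beta,1-\beta]$.
If $t-m\ge\log_2\log(1/z)$, then (a) gives $D_{t-m}\in[\beta,1-\beta]$, and (\ref{eq:follow}) gives $D_t\in J_\delta$.
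\end{proof}

Since $c_n\ge1/n$, the lemma applies with $z=1/n$ to every state $x\ne0$.
Put $t_\delta=\lceil\log_2\log n\rceil+m_\delta$. Using the Markov property at time $t-t_\delta$, we get for all states $x$
\begin{equation}\label{eq:dich}
\Pro_x\left(D_t\notin J_\delta\cup\{0\}\right)\le e^{-\kappa\sqrt n}\qquad\mbox{for every }t\ge t_\delta .
\end{equation}
Next we show that the mean time to merge hardly depends on the starting point.

\begin{lemma}\label{lem:mean}
There is $\kappa>0$ such that $e^{\kappa n}\le\tau_n\le4^n$ and, for every state $x\neq0$,
\[\left(1-e^{-\kappa\sqrt n}\right)\tau_n\le\tau_n(x)\le\tau_n .\]
\end{lemma}

\begin{proof}
Take $\delta=\delta_0$. Run chains $D$ and $D'$ from $x$ and $1$ together. At each step, draw $n$ independent uniform variables on $[0,1]$, and let $nD_{t+1}$ and $nD'_{t+1}$ count those below $g(D_t)$ and $g(D'_t)$ respectively.
Then $D_t\le D'_t$, and the chains stay equal once they meet. Their absorption times satisfy $\zeta\le\zeta'$, so $\tau_n(x)\le\tau_n$.

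Let $G_t$ be the event that both chains are in $J_\delta$ at all times from $t_\delta$ to $t$. By (\ref{eq:slope}), for $t\ge t_\delta$,
\[\E[(D'_{t+1}-D_{t+1})1_{G_{t+1}}]\le\E[(g(D'_t)-g(D_t))1_{G_t}]\le\tfrac9{10}\E[(D'_t-D_t)1_{G_t}].\]
A nonzero difference is at least $1/n$, so $\Pro(G_n,\,D_n\ne D'_n)\le n(9/10)^{n-t_\delta}$.
On $G_n\cap\{D_n=D'_n\}$ we have $\zeta=\zeta'$. With Lemma \ref{lem:relax}(c), this gives $\Pro(\zeta\ne\zeta')\le e^{-\kappa\sqrt n}$ for some $\kappa>0$.
By the strong Markov property,
\[\tau_n-\tau_n(x)=\E[\tau_n(D'_\zeta)]\le\tau_n\Pro(\zeta\ne\zeta')\le\tau_ne^{-\kappa\sqrt n}.\]

By (\ref{eq:slope}) and Hoeffding's inequality, a step from $J_\delta$ leaves $J_\delta$ with probability at most $2e^{-n\delta^2/50}$. Hence $\tau_n\ge\tau_n(x)\ge\frac12e^{n\delta^2/50}$ for $x\in J_\delta$.
On the other hand $g\le2/3$ on $J_\delta$, so by (\ref{eq:dich}), $\Pro_x(\zeta\le n+1)\ge\frac123^{-n}$ for all $x$. Hence $\tau_n\le2(n+1)3^n\le4^n$.
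\end{proof}

We turn to more than two inputs. By a {\em pair} we mean a two-element subset of $\Omega$.

\begin{lemma}\label{lem:two}
For a pair $I$, let $B_I$ be the event that $F_1$ is constant on $I$. There is $\kappa>0$ such that for any two different pairs $I$ and $I'$,
\[\Pro(B_I\cap B_{I'})\le e^{-\kappa\sqrt n}\max\{\Pro(B_I),\Pro(B_{I'})\}.\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the probability that a single neuron separates exactly one of the two pairs.
List the symmetric difference of $I$ and $I'$ as $\xx_1,\ldots,\xx_l$, where $l\in\{2,4\}$, and put $U_j=U(\xx_j)$. Then
\[\Delta=\Pro(U_1\cdots U_l<0).\]
For $j\ge2$, write $U_j=r_jU_1+V_j$, where $r_j$ is the correlation of $U_1$ and $U_j$, and $(V_2,\ldots,V_l)$ is independent of $U_1$.
From (\ref{eq:corr}) and $c_n\ge1/n$, both $1-r_j$ and $1+r_j$ are at least
\[\lambda^2:=\frac2{n(1+\bar c)}.\]
So $V_j$ has variance $1-r_j^2\ge\lambda^2$, and $\Pro(|V_j|\le\lambda/6)\le1/6$. Therefore the event
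\[G=\{|U_1|<\lambda/6\}\cap\{|V_j|>\lambda/6\mbox{ for }2\le j\le l\}\]
has probability at least $\frac12\Pro(|U_1|<\lambda/6)\ge\lambda/18$.
On $G$ we have $\sign U_j=\sign V_j$ for $j\ge2$.
Replacing $U_1$ by $-U_1$ while keeping the $V_j$ preserves the joint law and the event $G$, and on $G$ it reverses the sign of $U_1\cdots U_l$. Thus $\Delta\ge\lambda/36$.

Let $q$ and $q'$ be the probabilities that a neuron fails to separate $I$ and $I'$ respectively, and assume that $q\ge q'$.
The probability that it separates neither is
\[\frac{q+q'-\Delta}2\le q\left(1-\frac\Delta2\right).\]
The $n$ neurons of the layer are independent, so $\Pro(B_I\cap B_{I'})\le q^ne^{-n\lambda/72}=\Pro(B_I)e^{-n\lambda/72}$.
\end{proof}

Fix $\ep_n=e^{-\kappa\sqrt n}$ with a $\kappa$ that works in both Lemma \ref{lem:mean} and Lemma \ref{lem:two}.

\begin{lemma}\label{lem:first}
Let $S\subseteq\Omega$ have $k\ge2$ elements, and put $K=\binom k2$.
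Let $\sigma$ be the first $t$ for which $F_t$ is not injective on $S$, and let $R$ be the number of pairs in $S$ that merge at time $\sigma$.
Then $\Pro(R\ge2)\le K^2\ep_n$, and for every $t\in\{0,1,\ldots,\iy\}$,
\[\left|\Pro(\sigma\le t)-\frac K{\tau_n}\E[\sigma\wedge t]\right|\le K^2\ep_n .\]
\end{lemma}

\begin{proof}
Let $I\ne I'$ be pairs in $S$. On $\{\sigma\ge t\}$, their images under $F_{t-1}$ are two different pairs, and a merger of either one in layer $t$ forces $\sigma=t$.
Applying Lemma \ref{lem:two} conditionally on the first $t-1$ layers gives
\[\Pro(\sigma=t,\mbox{ and both $I$ and $I'$ merge at time }t)\le\ep_n\Pro(\sigma=t).\]
Summing over $t$ and over $\{I,I'\}$, we obtain
\begin{equation}\label{eq:R}
\Pro(R\ge2)\le\E[R-1]\le\E\binom R2\le\binom K2\ep_n .
\end{equation}

Now let $D^I$ be the distance chain of $I$, and put $p_I=\Pro(D^I_{\sigma\wedge t}=0)$.
This chain is not absorbed before time $\sigma\wedge t$, so the strong Markov property gives
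\[\tau_n(D^I_0)=\E[\sigma\wedge t]+\E[\tau_n(D^I_{\sigma\wedge t})].\]
By Lemma \ref{lem:mean}, the left side lies between $(1-\ep_n)\tau_n$ and $\tau_n$, and the last term lies between $(1-p_I-\ep_n)\tau_n$ and $(1-p_I)\tau_n$. Hence
\[\left|p_I-\E[\sigma\wedge t]/\tau_n\right|\le\ep_n .\]
Sum over the $K$ pairs. Since $\sum_Ip_I=\E[R1_{\{\sigma\le t\}}]$ differs from $\Pro(\sigma\le t)$ by at most $\E[R-1]$, the claim follows from (\ref{eq:R}) and $K+\binom K2\le K^2$.
\end{proof}

{\em Proof of Theorem \ref{thm:collapse}:}
We begin with (i), and first follow a fixed number $k$ of inputs.
In the setting of Lemma \ref{lem:first}, the function $\phi(y)=\Pro(\sigma>y\tau_n)$ satisfies
\[\left|1-\phi(y)-K\int_0^y\phi(w)\,dw\right|\le K^2\ep_n+K/\tau_n,\qquad y\ge0 .\]
By Gronwall's inequality, $|\phi(y)-e^{-Ky}|\le(K^2\ep_n+K/\tau_n)e^{Ky}$.
So $\sigma/\tau_n$ is asymptotically exponential with rate $K$, and $|F_\sigma(S)|=k-1$ with probability tending to 1, both uniformly in $S$.
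Put
\[\sigma_j^S=\min\{t:|F_t(S)|\le j\},\qquad \xi_j^k=\sum_{i=j+1}^kE_i\Big/\binom i2 .\]
Applying the strong Markov property at the successive mergers, we find that for any sets $S=S_n$ of size $k$,
\begin{equation}\label{eq:king}
(\sigma_j^S/\tau_n)_{1\le j<k}\to(\xi_j^k)_{1\le j<k}\quad\mbox{in distribution.}
\end{equation}

Next let $k$ grow, and put $L=n^2$. For $k\le10L$ we have $K^2\ep_n=o(1)$, so Lemma \ref{lem:first} with $t=\iy$ gives $\E[\sigma]\le(1+o(1))\tau_n/K$.
Add this over the sizes through which the image can pass, and use $\sum_{i>j}\binom i2^{-1}=2/j$. The result is
\begin{equation}\label{eq:poly}
\E[\sigma_j^S]\le(1+o(1))\frac{2\tau_n}j\qquad\mbox{uniformly in $j\ge1$ and $|S|\le10L$.}
\end{equation}

To pass to all $2^n$ inputs, let $l=\lceil12\tau_n/L\rceil$.
If $|S|\le4L$, then (\ref{eq:poly}) and Markov's inequality give $\Pro(\sigma^S_L>l)\le1/4$, whence $\E|F_l(S)|\le2L$.
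An arbitrary $S$ is a union of $\lceil|S|/(4L)\rceil$ such sets, so
\[\E|F_l(S)|\le|S|/2+2L\qquad\mbox{for all }S\subseteq\Omega .\]
Iterating $n$ times yields $\E|F_{nl}(\Omega)|\le1+4L\le5L$.
Thus each block of $nl$ consecutive layers has a range of size at most $10L$ with probability at least $1/2$. Disjoint blocks are independent, so
\[\E[\sigma_{10L}]\le2nl\le24\tau_n/n+2n=o(\tau_n).\]
Applying (\ref{eq:poly}) from time $\sigma_{10L}$ on, we get $\E[\sigma_j]\le(2/j+o(1))\tau_n$ for fixed $j$.

If $|S|=k>j$, then $\sigma_j\ge\sigma_j^S$, and (\ref{eq:king}) and Fatou's lemma give $\liminf_n\E[\sigma_j^S]/\tau_n\ge2/j-2/k$. Hence
\[\limsup_{n\to\iy}\E|\sigma_j-\sigma_j^S|/\tau_n\le2/k .\]
Since $\xi_j^k\uparrow\xi_j$, letting $k\to\iy$ in (\ref{eq:king}) and in these bounds proves (i).

\smallskip

The first assertion of (ii) is part of Lemma \ref{lem:mean}. For the second, let $c_n=c>0$ and $\gamma=\gamma(c)$, which is at most $H(0|v)<\iy$.
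Call $\sum_iH(x_i|g(x_{i-1}))$ the cost of the path $x_0,\ldots,x_l$. We use the standard bounds
\begin{equation}\label{eq:types}
(n+1)^{-1}e^{-nH(y|p)}\le\Pro(\Bin(n,p)=ny)\le e^{-nH(y|p)},\qquad ny\in\{0,\ldots,n\}.
\end{equation}

Given $\ep>0$, choose a path $x_0=v,\ldots,x_l=0$ of cost less than $\gamma+\ep$. Stopping it at its first zero, we may assume that $0<g(x_i)<1$ for $i<l$.
The cost is then continuous at this path. So there is $\delta\le\delta_0$ such that all paths within $\delta$ of it in every coordinate cost less than $\gamma+2\ep$.
By (\ref{eq:dich}) and (\ref{eq:types}), for every state $x$,
\[\Pro_x(\zeta\le n+l)\ge\tfrac12(n+1)^{-l}e^{-n(\gamma+2\ep)}.\]
Comparison with a geometric variable gives $\limsup_nn^{-1}\log\tau_n\le\gamma+2\ep$.

For the lower bound, fix any $\delta\in(0,\delta_0]$ and put $\varphi=\max_{x\in J_\delta}H(x|v)$.
A path from $J_\delta$ to $0$ costs at least $\gamma-\varphi$, as one sees by placing $v=g(v)$ in front of it.
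Let $l=t_\delta\lceil n^{2/3}\rceil+1$. By (\ref{eq:types}) and a union bound over paths,
\[\Pro_x(\zeta\le l)\le(n+1)^le^{-n(\gamma-\varphi)},\qquad x\in J_\delta .\]
By repeated use of (\ref{eq:dich}), the probability of avoiding $J_\delta\cup\{0\}$ at $l$ given consecutive times is at most $e^{-\kappa n^{7/6}}$.
Start the chain from $x\in J_\delta$. If $\zeta=t$, then either it visited $J_\delta$ at one of the times $t-l,\ldots,t-1$, or else $t>l$ and it avoided $J_\delta\cup\{0\}$ at all of them.
Since $l\log n=o(n)$, we have for all $t$
\[\Pro_x(\zeta=t)\le\pi_n:=l(n+1)^le^{-n(\gamma-\varphi)}+e^{-\kappa n^{7/6}}=e^{-n(\gamma-\varphi+o(1))}.\]
Thus $\Pro_x(\zeta\le1/(2\pi_n))\le1/2$, and $\tau_n\ge\tau_n(x)\ge1/(4\pi_n)$.
As $\varphi\to0$ when $\delta\to0$, this completes the proof.
\hfill$\Box$

\medskip

{\em Proof of Theorem \ref{thm:main}:}
All arguments apply along subsequences, and any subsequence has a further one along which $c_n\to c$ and $s_n\to s\in[0,\iy]$.
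We may therefore assume these limits in all three parts.

We start with (iii). Put $X_s=(1+M_s)/2$, and let $N_s^k=\min\{1\le j\le k:\xi_j^k\le s\}$, taken independent of $X_0$. This is the death process that starts at $k$ and jumps from $j$ to $j-1$ at rate $\binom j2$.
The classical duality between the Wright--Fisher diffusion and the coalescent (see e.g.\ \cite{B}) states that
\begin{equation}\label{eq:dual}
\E[X_s^k]=\E\left[X_0^{N_s^k}\right].
\end{equation}
Indeed, as functions of $s$, both sides solve the system $m_k'=\binom k2(m_{k-1}-m_k)$ with the same initial values, and the case $s=\iy$ follows by taking limits.

Let $Z_1,Z_2,\ldots$ be further independent standard Gaussians. The variables $Y_i=\sqrt{r_c}\,Z+\sqrt{1-r_c}\,Z_i$ have pairwise correlation $r_c$, and given $Z$ their signs are i.i.d.\ with mean $M_0$.
So $\Pro(Y_1,\ldots,Y_j>0)=\E[X_0^j]$ and $\E[M_0^2]=1-\frac2\pi\arccos r_c=1-2v_c$.
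Taking $k=1,2$ in (\ref{eq:dual}) now gives
\begin{equation}\label{eq:second}
\E[M_s]=0,\qquad\E[M_s^2]=1-2v_ce^{-s}.
\end{equation}

Let $S=\{\xx_1,\ldots,\xx_k\}$. The limits in (\ref{eq:king}) have continuous distributions, so $|F_{T_n}(S)|$ converges in distribution to $N_s^k$.
For each $\delta$ we eventually have $T_n\ge t_\delta$. So by (\ref{eq:dich}), with probability tending to 1, all distances between distinct points of $F_{T_n}(S)$ lie in $J_\delta$.
Condition on the hidden layers, and suppose that there are $j$ such points.
By (\ref{eq:corr}), the values of $U$ at these points form a Gaussian vector whose covariance matrix approaches that of $(Y_1,\ldots,Y_j)$ as $n\to\iy$ and then $\delta\to0$. It follows that
\begin{equation}\label{eq:ones}
\Pro(f=1\mbox{ on }S)\to\E\left[X_0^{N_s^k}\right]=\E[X_s^k].
\end{equation}
This holds for all subsets of $S$ as well, and inclusion--exclusion identifies the limit law of $(f(\xx_1),\ldots,f(\xx_k))$ as the one claimed.

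Let $\tilde f:\Omega\to\{-1,1\}$ have values that are conditionally i.i.d.\ with mean $M_s$.
The points above were allowed to depend arbitrarily on $n$. Hence, for each $k$,
\begin{equation}\label{eq:unif}
\max_{\xx_1,\ldots,\xx_k\in\Omega}\left|\E\prod_{i=1}^kf(\xx_i)-\E\prod_{i=1}^k\tilde f(\xx_i)\right|\to0,
\end{equation}
where repeated points are permitted, since they cancel two at a time.
If $\sum_\xx\mu(\xx)^2\to0$, then $k$ independent samples from $\mu$ are distinct with probability tending to 1. So (\ref{eq:unif}) gives $\E[(\E_\mu[f(\bomega)])^k]\to\E[M_s^k]$ for all $k$.
These variables are bounded, and with (\ref{eq:second}) the statements about the output mean follow.

To finish (iii) it is enough, by symmetry, to show that $\Pro(f=1\mbox{ on }\Omega)\to\Pro(X_s=1)$.
As $\E[X_s^k]\downarrow\Pro(X_s=1)$, the upper bound follows from (\ref{eq:ones}). This settles the case $s=0$, where $\Pro(X_0=1)=0$.
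For $s>0$, the lower bound follows from (\ref{eq:ones}) once we know that, for sets $S$ of size $k$,
\begin{equation}\label{eq:cover}
\lim_{k\to\iy}\limsup_{n\to\iy}\Pro\left(F_{T_n}(S)\ne F_{T_n}(\Omega)\right)=0 .
\end{equation}
Fix $i<k$. If the two images differ, then either $\sigma_i>T_n$, or $\sigma_j^S\le T_n<\sigma_j$ for some $j<i$.
Since $\sigma_j^S\le\sigma_j$, Theorem \ref{thm:collapse}(i) and (\ref{eq:king}) bound the $\limsup$ in (\ref{eq:cover}) by
\[\Pro(\xi_i>s)+\sum_{j<i}\left(\Pro(\xi_j^k\le s)-\Pro(\xi_j\le s)\right).\]
Letting $k\to\iy$ and then $i\to\iy$ proves (\ref{eq:cover}), and hence (iii).

\smallskip

We turn to (i). Put $A(\xx,\yy)=\Qro(\xx,\yy)-\mu(\xx)\nu(\yy)$ and $\bar A(\xx,\yy)=A(\xx,\yy)+A(\yy,\xx)$, and let
\[q_n=\Qro(\bomega=\bta),\qquad w_n=\sum_\xx\mu(\xx)\nu(\xx),\qquad\beta_n=\max_{\xx\ne\yy}|\bar A(\xx,\yy)|.\]
For any Boolean function $h$,
\[C(h):=\Cov_\Qro(h(\bomega),h(\bta))=\sum_{\xx,\yy}A(\xx,\yy)h(\xx)h(\yy).\]
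Quenched noise sensitivity is equivalent to $\E[C(f)^2]\to0$. Since $\sum|A(\xx,\yy)|\le2$, (\ref{eq:unif}) with $k=4$ shows that $\E[C(f)^2]=\E[C(\tilde f)^2]+o(1)$.

Write $\chi_\xx=\tilde f(\xx)-M_s$ and $\Lambda=1-M_s^2$. Given $M_s$, the $\chi_\xx$ are independent with mean 0 and variance $\Lambda$, and $\chi_\xx^2=\Lambda-2M_s\chi_\xx$.
The rows and columns of $A$ sum to zero and its trace is $q_n-w_n$, so
\[C(\tilde f)=\Lambda(q_n-w_n)-2M_s\sum_\xx A(\xx,\xx)\chi_\xx+\sum_{\{\xx,\yy\}}\bar A(\xx,\yy)\chi_\xx\chi_\yy,\]
where the last sum is over pairs. The terms are conditionally orthogonal, and therefore
\[\E[C(\tilde f)^2]=\E[\Lambda^2]\Big((q_n-w_n)^2+\sum_{\{\xx,\yy\}}\bar A(\xx,\yy)^2\Big)+4\E[M_s^2\Lambda]\sum_\xx A(\xx,\xx)^2 .\]
If $s=\iy$, then $\Lambda=0$, so the network is noise sensitive, and also $\alpha_ne^{-s_n}\to0$.
If $s<\iy$, then $\E[\Lambda^2]>0$ by (\ref{eq:second}). We have $q_n\to0$ and
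\[\sum_\xx|A(\xx,\xx)|\le q_n+w_n,\qquad\beta_n^2\le\sum_{\{\xx,\yy\}}\bar A(\xx,\yy)^2\le2\beta_n .\]
So in this case noise sensitivity is equivalent to
\begin{equation}\label{eq:wb}
w_n\to0\quad\mbox{and}\quad\beta_n\to0 .
\end{equation}

We claim that (\ref{eq:wb}) holds if and only if $\alpha_n\to0$.
In one direction, $\beta_n\le2\alpha_n$. Also $\mu(\xx)\nu(\xx)\le q_n+\alpha_n$ and $\sum_\xx\sqrt{\mu(\xx)\nu(\xx)}\le1$, so $w_n\le\sqrt{q_n+\alpha_n}$.
For the other direction, note that both $\Qro(\xx,\yy)$ and $\mu(\xx)\nu(\yy)$ lie between $0$ and $\min\{\mu(\xx),\nu(\yy)\}$, so
\begin{equation}\label{eq:atoms}
|A(\xx,\yy)|\le\min\{\mu(\xx),\nu(\yy)\}.
\end{equation}
Hence $|A(\xx,\yy)A(\yy,\xx)|\le\mu(\xx)\nu(\xx)\le w_n$, which gives $A(\xx,\yy)^2\le\beta_n^2+2w_n$ for $\xx\ne\yy$.
On the diagonal, $|A(\xx,\xx)|\le q_n+w_n$. This proves the claim, and with it the criterion in (i).

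By (\ref{eq:atoms}), $\alpha_n\to0$ if the largest atom of either marginal tends to 0.
Suppose instead that $C(h)\ge0$ for all $h$, and choose $h$ uniformly among all Boolean functions. Then $0\le\E[C(h)]=q_n-w_n$, and for $\xx\ne\yy$,
\[|\bar A(\xx,\yy)|=\left|\E[C(h)h(\xx)h(\yy)]\right|\le\E[C(h)]\le q_n .\]
So (\ref{eq:wb}) holds, and again $\alpha_n\to0$. This completes (i).

\smallskip

For (ii), the symmetry of the output neuron gives $\E[f(\xx)]=0$ for all $\xx$. By (\ref{eq:unif}), (\ref{eq:second}) and $q_n\to0$,
\[\Cov_{\Pro\times\Qro}(f(\bomega),f(\bta))=\sum_{\xx,\yy}\Qro(\xx,\yy)\E[f(\xx)f(\yy)]\to1-2v_ce^{-s}.\]
The left side differs from $\Cov_\Pro(\E_\mu[f(\bomega)],\E_\nu[f(\bta)])$ by $\E[C(f)]$, which by (i) tends to 0 if $\alpha_ne^{-s_n}\to0$.
\hfill$\Box$

\medskip

{\em Proof of Theorem \ref{thm:onset}:}
Independent bit flips with $p_n\le1/2$ satisfy the positive-correlation condition, since the transition kernel is symmetric with eigenvalues $(1-2p_n)^j\ge0$.
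So, with $C$ as in the previous proof, noise sensitivity is equivalent to $\E[C(f)]\to0$.
The output neuron has the same law as a hidden one, so $\Pro(f(\xx)\ne f(\yy))=\E_{d(\xx,\yy)}[D_{T_n+1}]$. Therefore
\begin{equation}\label{eq:diff}
\E[C(f)]=2\left(\E[D'_{T_n+1}]-\E[D_{T_n+1}]\right),
\end{equation}
where $D$ and $D'$ are distance chains with $nD_0\sim\Bin(n,p_n)$ and $nD'_0\sim\Bin(n,1/2)$.
With probability tending to 1, the initial states are such that Lemma \ref{lem:relax} applies to $D$ with $z=p_n/2$ and to $D'$ with $z=1/3$.
Also, by (\ref{eq:sqrt}) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[D_t]\le p_n^{2^{-t}}=\exp\left(-2^{T_n-t-u_n}\right).
\end{equation}
Passing to subsequences, we may assume that $c_n\to c$ and $u_n\to u\in[-\iy,\iy]$, and that either $T_n\ge n$ for all $n$ or $T_n<n$ for all $n$.
If $T_n\ge n$, then $u=\iy$ and Theorem \ref{thm:main}(i) gives noise sensitivity. So let $T_n<n$.

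If $u=\iy$, Lemma \ref{lem:relax}(c) shows that both expectations on the right of (\ref{eq:diff}) tend to $v_c$, and the network is noise sensitive.
If $u=-\iy$, then $\E[D_{T_n+1}]\to0$ by (\ref{eq:jensen}), while $\liminf_n\E[D'_{T_n+1}]\ge a^2/12$ by Lemma \ref{lem:relax}(a). So the network is not noise sensitive.

Finally let $u$ be finite. Then $T_n\to\iy$, so $\E[D'_{T_n+1}]\to v_c$.
Put $y_m=\exp(-2^{m-u-1})$, and fix $m$ so large that $1/m<a^2/4$ and $my_m\le3/4$.
For $t=T_n+1-m$, both $p_n^{2^{-t}}$ and $(p_n/2)^{2^{-t}}$ tend to $y_m$.
By Lemma \ref{lem:relax}(a), (\ref{eq:jensen}) and Markov's inequality,
\[\Pro(y_m/m\le D_t\le my_m)\ge1-1/m-o(1).\]
On this event, (\ref{eq:contr}) gives $|\log g^m(D_t)-\log g^m(y_m)|\le(5/6)^m\log m$.
By (\ref{eq:follow}), $D_{T_n+1}-g^m(D_t)\to0$ in probability.
Moreover $g^m(y_m)\to g_c^m(y_m)$ as $n\to\iy$, and $g_c^m(y_m)\to\psi_c(u+1)$ as $m\to\iy$.
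Hence $D_{T_n+1}\to\psi_c(u+1)$ in probability, and (\ref{eq:diff}) gives the limit in (ii).
That limit is positive by Lemma \ref{lem:g}(b), which also settles the remaining case of (i).
\hfill$\Box$

\end{document}
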